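\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Null}{Null}

\newtheorem{defn}{Definition}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{lemC}{Lemma C}
\numberwithin{equation}{section}

\title{A Short Proof of the Capacity Bound\\ for Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis Pursuit looks for a sparse solution of $\D\alpha=\mathbf{s}$ by
minimizing the $\ell_1$-norm. Shtok and Elad bounded its probability
of success on a random support in terms of the mean and variance of
the \textbf{capacity vector} of $\D$. Their proof compares two
sampling models by an induction over families of multisets. In this
note we derive the bound from the definitions in three displayed
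formulas, by multiplying a sum over the support by a sum over its
complement. A brief argument for single atoms completes the strict
inequality. The same formulas also lead to the bound that Shtok and
Elad conjectured for the capacity matrix, with equality possible at
support size two.
\end{abstract}

\noindent{\small\textit{Math Subject Classifications:} 94A12, 60E15.\\
\textit{Keywords and Phrases:} Basis Pursuit, capacity sets, random
support, second moment method.}

\section{Introduction}

A redundant dictionary offers many representations of each signal, and
one usually wants the representation that uses the fewest atoms. Let
$\D$ be a real $N\times L$ matrix of full rank, $L>N$, whose columns
(atoms) $\mathbf{d}_k$, $k\in\Omega=\{1,\dots,L\}$, have unit
$\ell_2$-norm. With $\|\alpha\|_0$ counting the non-zero entries of
$\alpha$, the sparsest representation of a signal $\mathbf{s}$ solves
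\[
(P_0):\qquad \min_{\alpha}\|\alpha\|_0\quad\text{s.t.}\quad
\D\alpha=\mathbf{s}.
\]
Since this problem is NP-hard \cite{Nat}, Basis Pursuit (BP)
\cite{CDS} solves instead
\[
(P_1):\qquad \min_{\alpha}\|\alpha\|_1\quad\text{s.t.}\quad
\D\alpha=\mathbf{s}.
\]

\begin{defn}
A set $\Gamma\subset\Omega$ is \textbf{$\ell_1$-reconstructible} if,
whenever $(P_0)$ has a unique solution and its support is $\Gamma$,
this vector is also the unique solution of $(P_1)$.\footnote{This is
Definition 1.1 of \cite{SE}, with the representation there understood
to be the sparsest one. For $|\Gamma|\ge2$ our proofs certify more: BP
recovers every vector supported in $\Gamma$, sparsest or not.}
\end{defn}

Throughout, $\Gamma$ is drawn uniformly from the $\ell$-element
subsets of $\Omega$, and $P(\ell)$ is the probability that it is
$\ell_1$-reconstructible. The main theorem of Shtok and Elad
\cite[Theorem A]{SE} is a computable lower bound on $P(\ell)$, valid
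for every dictionary. Our task is to prove it with as little machinery
as possible.

Section 2 reviews the existing arguments. Section 3.1 contains the
entire proof of Theorem A and depends on no other result. The rest is
supplementary: Section 3.2 and Appendix A carry the argument over to
Conjecture B of \cite{SE}, and Section 4 examines three small
dictionaries.

\section{Background}

The standard test for recovery comes from \cite{DH,DE}: a support is
$\ell_1$-reconstructible if it carries less than half of the
$\ell_1$-norm of every non-zero null vector of $\D$. Donoho and Elad
\cite{DE} apply it by bounding the share $q_k$ of the norm that a
single coordinate $k$ can carry. The resulting sufficient condition is
$\sum_{k\in\Gamma}q_k<\half$.

The work in \cite{SE} estimates the probability of this event in two
stages. First, the variance of the sum is compared with that of a sum
sampled with replacement. This is their Theorem C, proved in an
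appendix by sorting multisets according to their number of distinct
elements and running an induction over these classes. Second, the
one-sided Tchebychev (Cantelli) inequality is applied.

We know of no later proof in print, but classical results shorten the
first stage. One may quote Hoeffding's convex comparison of the two
sampling models \cite[Theorem 4]{Hoe}, which contains the required
inequality. The most economical known route is the variance formula
of survey sampling \cite[Chapter 2]{Coc}. There one expands the square
of the sum, evaluates the probabilities of including one index and two
indices, and recombines the diagonal and off-diagonal terms; see also
the proof of \cite[Lemma 4.4]{Fil}. Neither route gives the strict
inequality of Theorem A at $\ell=1$ (see Section 4).

The proof below needs neither the second sampling model nor this
calculation. A centered sum over $\Gamma$ is minus the sum over the
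complement of $\Gamma$. Its square is therefore a sum with no diagonal
terms, in which every term appears with the same probability $\rho$.
We never evaluate $\rho$: an inclusion of events gives the bound, and
also its strictness for $\ell\ge2$.

The tools themselves are classical. Our identity \eqref{cut} becomes
the survey sampling formula once $\rho$ is evaluated, and using the
fixed sample size to remove diagonal terms is in the spirit of the
Sen--Yates--Grundy formula \cite{YG}. The Cauchy--Schwarz step
\eqref{cs} is the second moment method, in the form used to prove
Cantelli's inequality in \cite[Appendix]{DGL}.

\section{Capacity Bounds and Their Proofs}

\subsection{The Capacity Vector $\mathbf{q}$}

\begin{defn}[\cite{SE}]
The capacity vector of $\D$ has the entries
\[
q_k=\max\{\,|\delta_k| : \delta\in\Null(\D),\ \|\delta\|_1=1\,\},
\qquad k\in\Omega .
\]
\end{defn}

Write $E_q=\frac1L\sum_kq_k$ and $\sigma_q^2=\frac1L\sum_k(q_k-E_q)^2$.
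Since $\sum_kq_k\ge1$, the support sizes below are smaller than $L/2$.

\begin{thmA}[Shtok and Elad]
Let $1\le\ell<\frac1{2E_q}$. If $\sigma_q>0$, then
\[
P(\ell)>\frac{\left(\half-\ell E_q\right)^2}
{\ell\sigma_q^2+\left(\half-\ell E_q\right)^2}\,.
\]
If $\sigma_q=0$, then $P(\ell)=1$.
\end{thmA}

The case $\sigma_q=0$ is stated apart because the fraction then equals
$1$, so the strict sign printed in \cite{SE} must be read as an
equality.

\medskip\noindent\textbf{Proof:} Put $t=\half-\ell E_q>0$,
$u_k=q_k-E_q$ and $S=\sum_{k\in\Gamma}u_k$. Then
$\sum_{k\in\Omega}u_k=0$, $\E S=0$ and
$t-S=\half-\sum_{k\in\Gamma}q_k$.

For $\alpha$ supported in $\Gamma$ and $\delta\in\Null(\D)$, the
triangle inequality and $|\delta_k|\le q_k\|\delta\|_1$ give
\begin{equation}\label{gain}
\|\alpha+\delta\|_1-\|\alpha\|_1
\ \ge\ \|\delta\|_1-2\sum_{k\in\Gamma}|\delta_k|
\ \ge\ 2(t-S)\|\delta\|_1 .
\end{equation}
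Thus $\Gamma$ is $\ell_1$-reconstructible whenever $t-S>0$. In other
words, $t-S\le(t-S)\chi$, where $\chi$ is the indicator of
reconstructibility. Taking expectations and using Cauchy--Schwarz,
\begin{equation}\label{cs}
t^2\ \le\ \bigl(\E[(t-S)\chi]\bigr)^2\ \le\ (t^2+\E S^2)\,P(\ell).
\end{equation}

By symmetry, $\rho=\Pr(j\in\Gamma,\ k\notin\Gamma)$ is the same for
all $j\ne k$. Since $S$ also equals $-\sum_{k\notin\Gamma}u_k$, and
$\sum_{k\ne j}u_k=-u_j$ for each $j$, we have
\begin{equation}\label{cut}
\E S^2\ =\ -\,\E\sum_{j\in\Gamma,\ k\notin\Gamma}u_ju_k
\ =\ -\rho\sum_{j\in\Omega}\sum_{k\ne j}u_ju_k
\ =\ \rho\sum_{j\in\Omega}u_j^2 .
\end{equation}
If $\ell\ge2$, a support can contain both $j$ and $k$, so
$\rho<\Pr(j\in\Gamma)=\ell/L$. Hence $\E S^2<\ell\sigma_q^2$ when
$\sigma_q>0$, and $\E S^2=0$ when $\sigma_q=0$. In both cases
\eqref{cs} gives the claim.

For $\ell=1$ we show that $P(1)=1$. Suppose that
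$\mathbf{s}=c\,\mathbf{d}_k$, $c\ne0$, is the unique sparsest
representation of $\mathbf{s}$. Then no other atom is parallel to
$\mathbf{d}_k$. Any other representation $\beta$ uses one of those
atoms, so
$|c|=|\langle\mathbf{s},\mathbf{d}_k\rangle|
\le\sum_j|\beta_j|\,|\langle\mathbf{d}_j,\mathbf{d}_k\rangle|
<\|\beta\|_1$. \hfill$\Box$

\medskip
If one does evaluate $\rho=\frac{\ell(L-\ell)}{L(L-1)}$, the same lines
give the slightly better estimate
$P(\ell)\ge t^2\big/\bigl(t^2+\frac{L-\ell}{L-1}\,\ell\sigma_q^2\bigr)$.

\subsection{Passing to the Capacity Matrix $\mathbf{Q}$}

Shtok and Elad also measure the capacity of two coordinates at once.

\begin{defn}[\cite{SE}]
The capacity matrix of $\D$ has, for $i\ne j$, the entries
\[
Q_{i,j}=\max\{\,|\delta_i|+|\delta_j| :
\delta\in\Null(\D),\ \|\delta\|_1=1\,\}.
\]
\end{defn}

Let $E_Q$ and $\sigma_Q^2$ be the mean and variance of these values
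over the $\binom L2$ pairs. Averaging over pairs for one fixed
$\delta$ gives $E_Q\ge2/L$, so again $\ell<L/2$ below.

\begin{thmB}
For $2\le\ell<\frac1{E_Q}$,
\[
P(\ell)\ge\frac{\left(\half-\frac\ell2E_Q\right)^2}
{\frac\ell2\sigma_Q^2+\left(\half-\frac\ell2E_Q\right)^2}\,,
\]
and the inequality is strict if $\ell\ge3$ and $\sigma_Q>0$.
\end{thmB}

Conjecture B of \cite{SE} is this bound for even $\ell$, written with
a strict sign. It is derived there from an unproved variance
inequality for a random partition of $\Gamma$ into pairs. Section 4
shows that this inequality can fail, and that the strict sign can fail
at $\ell=2$. We use all the pairs in $\Gamma$ instead, as Cho, Mishra
and Xu do in their worst-case analysis \cite[Lemma 1]{CMX}.

\medskip\noindent\textbf{Proof:} This time put
\[
t=\half-\tfrac\ell2E_Q,\qquad u_{i,j}=Q_{i,j}-E_Q,\qquad
S=\frac1{\ell-1}\sum_{\{i,j\}\subset\Gamma}u_{i,j},
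\]
so that $t>0$ and $\E S=0$. Each index of $\Gamma$ lies in $\ell-1$ of
its pairs. Hence, for $\delta\in\Null(\D)$,
\[
\sum_{k\in\Gamma}|\delta_k|
=\frac1{\ell-1}\sum_{\{i,j\}\subset\Gamma}(|\delta_i|+|\delta_j|)
\le\left(\half-t+S\right)\|\delta\|_1 .
\]
Therefore \eqref{gain} and \eqref{cs} hold as written. The theorem now
follows from
\begin{equation}\label{pairs}
\E S^2\le\tfrac\ell2\sigma_Q^2,\qquad
\text{strictly if $\ell\ge3$ and $\sigma_Q>0$,}
\end{equation}
which is deduced from \eqref{cut} in Appendix A. \hfill$\Box$

\section{Test-Cases}

Three dictionaries account for the distinctions made above. Let
$\mathbf{T}_m$ be an $(m-1)\times m$ matrix whose columns are the
vertices of a regular simplex inscribed in the unit sphere. Its null
space is spanned by $(1,\dots,1)$. The sign $\oplus$ denotes a
block-diagonal matrix.

\begin{enumerate}
\item \emph{Single atoms need their own argument.} For
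$\D=[\mathbf{e}_1,\mathbf{e}_1,\mathbf{e}_2]$ we have
$\mathbf{q}=(\half,\half,0)$, $E_q=\frac13$ and
$\sigma_q^2=\frac1{18}$. At $\ell=1$ the bound of Theorem A is
$\frac13$, which is exactly the fraction of indices with $q_k<\half$.
So the capacity test alone cannot give the strict inequality.

\item \emph{Theorem B can be an equality at $\ell=2$.} For
$\D=\mathbf{T}_4\oplus[1]$, the six pairs in the first block have
capacity $\half$ and the other four have capacity $\frac14$. Thus
$E_Q=\frac25$, $\sigma_Q^2=\frac3{200}$, and the bound is $\frac25$.
The vector $(1,2,0,0,0)$ is the unique sparsest representation of its
signal, but $(0,1,-1,-1,0)$ represents that signal with the same
$\ell_1$-norm. By symmetry all six pairs fail, and $P(2)=\frac25$.

\item \emph{A random pairing can have too large a variance.} For
$\D=\mathbf{T}_6\oplus\mathbf{T}_6$, a pair has capacity $\frac13$ if
it lies within a block and $\frac16$ otherwise. A random pair lies
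within a block with probability $\frac5{11}$, so $E_Q=\frac8{33}$ and
$\ell=4$ is admissible. Given that it does, a random pair disjoint
from it does so with probability $\frac{6+15}{45}>\frac5{11}$. The two
capacities are thus positively correlated, and their sum has variance
greater than $2\sigma_Q^2$. This disproves inequality (3.8) of
\cite{SE}, which was left there as an open question.
\end{enumerate}

\section*{Appendix A}

This appendix establishes \eqref{pairs} and plays no part in Theorem
A. The non-strict inequality is a known variance bound for
$U$-statistics \cite[Corollary 7]{ACKW}. We include a proof that also
gives strictness. It reveals one index at a time, following the
local-to-global method of \cite{KO,AL}.

\begin{lemC}
Let $F$ be a real function of $\Gamma$, and let $i$ be a uniformly
chosen element of $\Gamma$. Then $\var(\E[F\mid i])\le\var(F)/\ell$,
strictly if $\ell\ge2$ and $\var(F)>0$.
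\end{lemC}

\noindent\textbf{Proof:} Assume $\E F=0$, and set $g_k=\E[F\mid i=k]$
and $v=\E g_i^2$. As $i$ is uniform on $\Omega$, we have
$\sum_kg_k=0$ and $\sum_kg_k^2=Lv$. Identity \eqref{cut} holds for any
vector with zero sum, so Cauchy--Schwarz gives
\[
\ell v=\ell\,\E[Fg_i]=\E\Bigl[F\sum_{k\in\Gamma}g_k\Bigr]
\le\sqrt{\var(F)\,\rho Lv}\,.
\]
Thus $v\le\rho L\var(F)/\ell^2$. Finally $\rho L\le\ell$, strictly for
$\ell\ge2$. \hfill$\Box$

\medskip
Now let $S$ be as in the proof of Theorem B, and put $V=\E S^2$. We
may assume $V>0$, as \eqref{pairs} is otherwise immediate. Choose an
ordered pair $(i,j)$ of distinct elements of $\Gamma$ uniformly, and
set
\[
v_1=\var(\E[S\mid i]),\qquad v_2=\var(\E[S\mid i,j]).
\]
Lemma C gives $v_1<V/\ell$. Given $i$, the set $\Gamma\setminus\{i\}$
is a uniform $(\ell-1)$-element subset of $\Omega\setminus\{i\}$, and
$j$ is uniform in it. Applying Lemma C to this set and averaging over
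$i$ gives $v_2-v_1\le(V-v_1)/(\ell-1)$. Hence
\[
v_2\le\frac{V+(\ell-2)v_1}{\ell-1}\le\frac{2V}{\ell},
\]
and the last step is strict for $\ell\ge3$. Since
$S=\frac\ell2\E[u_{i,j}\mid\Gamma]$ and $\E u_{i,j}^2=\sigma_Q^2$,
\[
V=\tfrac\ell2\,\E[S\,u_{i,j}]
=\tfrac\ell2\,\E\bigl[\E[S\mid i,j]\,u_{i,j}\bigr]
\le\tfrac\ell2\,\sigma_Q\sqrt{v_2}
\le\sqrt{\tfrac\ell2\,\sigma_Q^2\,V}\,.
\]
The last inequality is strict for $\ell\ge3$ and $\sigma_Q>0$.
Squaring and dividing by $V$ proves \eqref{pairs}. \hfill$\Box$

\end{document}
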